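# Matrix-free block preconditioners for the $H(\mathrm{div})$ interior penalty Stokes system: uniform bounds at high order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a block-diagonal preconditioner for the divergence-free Raviart–Thomas interior penalty discretization of the Stokes problem on conforming, shape-regular meshes of bilinear quadrilaterals or trilinear hexahedra. Its only global ingredient is a uniform preconditioner for the standard scalar discontinuous Galerkin Laplacian. After a mesh-independent precomputation, everything else takes $O(p^{d+1})$ operations and $O(p^d)$ storage per element. We prove that the condition number is bounded independently of the mesh size $h$, the degree $p$ and the penalty parameter $\eta$. This holds for $p\ge5$ in two dimensions and for $p\ge\max\{19,\nu+5\}$ in three, where $\nu$ is the largest edge valence. Elements need not be affine, and singular or nearly singular vertices and edges are allowed. For the remaining degrees $p\ge d$, our bound depends on $\eta$. The main step shows that the inverse pressure Schur complement is equivalent to a mass term plus a sum of small vertex problems. In the limit $\eta\to\infty$, this gives a local characterization of the divergences of continuous Raviart–Thomas fields in the same range of degrees.

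## 1. Introduction

Raviart–Thomas velocities combined with an interior penalty form give pointwise divergence-free, pressure-robust approximations of Stokes flow [8]. On quadrilaterals and hexahedra, the discrete operator of degree $p$ can be applied in $O(p^{d+1})$ operations per element without forming its matrix. One would like a preconditioner of the same cost whose quality does not depend on the mesh size $h$, on $p$, or on the penalty parameter $\eta$.

For the scalar discontinuous Galerkin (DG) Laplacian, uniform Schwarz, multilevel and low-order-refined preconditioners are known [2, 5, 19]. For the $H(\mathrm{div})$ Stokes system, there are multigrid, auxiliary space and algebraic methods designed to be uniform in $h$ [3, 12, 20], and fast vertex patch relaxations designed for large $p$ [6]. Lederer and Schöberl [13] proved degree-independent inf–sup stability on triangles at fixed penalty, whereas the bounds for tensor-product DG methods in [21] depend on $p$. Ainsworth and Parker [1] analyzed a block preconditioner for a conforming divergence-free $hp$ method on triangles.

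The closest work is that of Pazner [18], who analyzed three preconditioners for the velocity block in two dimensions. The only matrix-free one is proved uniform in $p$ and $\eta$ on affine images of Cartesian grids. On a skewed mesh, its iteration counts grow up to eightfold when $\eta$ increases from $1$ to $100$. In the Stokes experiments of [18], all three preconditioners deteriorate with $\eta$ even on Cartesian grids, because a mass matrix is used for the Schur complement.

Here we remove both limitations, in two and three dimensions, on conforming shape-regular multilinear meshes and for sufficiently high degree. For the velocity, we split the broken Raviart–Thomas space stably into a standard DG space and a remainder with only $O(p^{d-1})$ unknowns per element. The remainder is then localized to edges. Given a uniform scalar preconditioner, the result is uniform for $p\ge2$ if $d=2$ and for $p\ge19$ if $d=3$ (Theorem 1).

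For the pressure, large $\eta$ pushes the velocity towards continuous fields. As for Scott–Vogelius elements [10, 11, 22], the divergences of such fields satisfy constraints that depend discontinuously on the geometry. We do not classify these constraints. We show instead that they are captured uniformly by one matrix of order $O(p^{d-2})$ at each vertex (Theorem 2). This requires $p\ge p_0$, where
$$
p_0=5\quad(d=2),\qquad p_0=\max\{19,\nu+5\}\quad(d=3),
$$
and $\nu$ is the largest number of elements that share an edge. Together the two blocks give uniform convergence of MINRES for $p\ge p_0$ (Theorem 3).

In three dimensions, both localizations rest on a one-dimensional result, Lemma 3. It truncates a vector function to a polynomial while controlling an arbitrarily heavily weighted polynomial constraint, with a constant independent of the coefficients of the constraint. This is why degenerate geometries need no separate treatment.

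Section 2 describes the discretization and states the polynomial estimates that we need. Section 3 defines and analyzes the preconditioners. The polynomial estimates are proved in Section 4, and Section 5 lists what remains open.

## 2. Model Problem and Discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. We consider the Stokes problem with unit viscosity and zero velocity on $\partial\Omega$.

The mesh consists of elements $K=T_K(\widehat K)$, where $\widehat K=[-1,1]^d$ and $T_K$ is multilinear and invertible, with Jacobian matrix $J_K$ and determinant $D_K$. Two elements intersect, if at all, in one common vertex, edge or face. Shape regularity means that $h_K^{-1}|J_K|$, $h_K|J_K^{-1}|$ and the number of elements at each vertex are bounded. *Facets* $F$ have dimension $d-1$ and *ridges* $R$ have dimension $d-2$. Thus edges $E$ are facets if $d=2$ and ridges if $d=3$. The union of the elements at the vertex $i$ is $\Omega_i$.

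We regard functions on $K$ as functions of the reference coordinates $(x,y,z)$, which we permute and reflect as convenient. Let $\mathcal P_n$ denote univariate polynomials and $\mathcal Q_n$ tensor-product polynomials of degree at most $n$. For $p\ge d$, set
$$
V(\widehat K)=\mathcal Q_{p,p-1,p-1}\times\mathcal Q_{p-1,p,p-1}\times\mathcal Q_{p-1,p-1,p},
$$
with the usual modification if $d=2$. The local space $V(K)$ consists of the fields $v=D_K^{-1}J_K\hat v$ with $\hat v\in V(\widehat K)$. They satisfy $\hat v=\operatorname{adj}(J_K)v$ and $D_K\operatorname{div}v=\operatorname{div}\hat v$.

Let $\widehat V_h=\prod_KV(K)$ be the broken space and $V_h=\widehat V_h\cap H_0(\operatorname{div},\Omega)$ the velocity space. The pressure space $Q_h$ consists of the mapped polynomials $\mathcal Q_{p-1}$, modulo constants. The $L^2$ pairing identifies its dual with
$$
Y_h=\Big\{f:\ \hat f_K:=D_Kf|_K\in\mathcal Q_{p-1}\text{ for all }K,\ \int_\Omega f=0\Big\}=\operatorname{div}V_h .
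$$

Let $[v]$ be the jump across an interior facet, or the trace on a boundary facet. The interior penalty form is
$$
a(u,v)=(\nabla_hu,\nabla_hv)-\sum_F\Big((\{\partial_nu\},[v])_F+([u],\{\partial_nv\})_F\Big)+\sum_F\frac{\eta p^2}{h_F}([u],[v])_F .
$$
We assume that $\eta\ge1$ exceeds the usual coercivity threshold, so that
$$
a(v,v)\approx\|v\|_\eta^2:=\sum_K\|\nabla v\|_{0,K}^2+\sum_F\frac{\eta p^2}{h_F}\|[v]\|_{0,F}^2 .\tag{1}
$$
For a vertex or edge $X$, the quantity $\|v\|_{\eta,X}$ includes only the elements and facets that contain $X$.

Let $A$ be the operator of $a$ on $V_h$. The Stokes operator and its Schur complement are
$$
\mathcal A=\begin{pmatrix}A&-\operatorname{div}^T\\-\operatorname{div}&0\end{pmatrix},\qquad S=\operatorname{div}A^{-1}\operatorname{div}^T .
$$
For $f\in Y_h$,
$$
\langle S^{-1}f,f\rangle=\min\{a(v,v):v\in V_h,\ \operatorname{div}v=f\}.\tag{2}
$$

**Remark 1 (Notation).** Constants in $\lesssim$ and $\approx$ depend only on shape regularity, on $\Omega$, and on the scalar preconditioner in (8). Estimates that involve only neighboring elements are written for unit element size. Powers of $h$ are restored by dilation before summing.

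### 2.1. Inverse estimates and averaging

Call a function on an edge, facet or element *admissible* if it is a polynomial of degree at most $p+c_0$ in each variable, divided by a product of at most $c_0$ Jacobian determinants. Here $c_0$ is a sufficiently large constant depending on shape regularity. Fields in $\widehat V_h$, their derivatives and their jumps are admissible. The polynomial inverse inequalities give, for admissible $u$ on a mesh entity $X$,
$$
\|u\|_{1,X}\lesssim p^2\|u\|_{0,X},\qquad\|u\|_{0,\partial X}\lesssim p\|u\|_{0,X}.\tag{3}
$$

Set
$$
q=p-d+1,\qquad k=\min\{d,\lfloor(q+1)/2\rfloor\}.
$$
Then $k=d$ if $d=2$, $p\ge4$, or if $d=3$, $p\ge7$. In Section 4 we construct $\mu_0,\dots,\mu_{k-1}\in\mathcal P_q$ with
$$
\mu_j^{(l)}(1)=\delta_{jl},\quad\mu_j^{(l)}(-1)=0\quad(0\le l<k),\qquad\|\mu_j\|_0\lesssim p^{-1-2j}.\tag{4}
$$

Define a projection $\Pi:\widehat V_h\to V_h$ as follows. For each facet $F$, choose an adjacent element, with $F=\{x=1\}$. In that element subtract $\mu_0(x)j_F\,e_1$ from $\hat v$, where $j_F$ is the jump of the reference normal flux. The correction has $L^2$ norm $\lesssim p^{-1}\|[v]\|_{0,F}$, so (3) gives
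$$
\|v-\Pi v\|_\eta^2+\eta\|\nabla_h(v-\Pi v)\|_0^2\lesssim\|v\|_\eta^2.\tag{5}
$$

Let $W_h$ be the standard DG space of fields whose physical components are in $\mathcal Q_q$ on each element, and let $W_h^c=W_h\cap H_0^1(\Omega)^d$. The first row of $\operatorname{adj}(J_K)$ has degree $(1,0)$ if $d=2$ and $(2,1,1)$ if $d=3$, and similarly for the other rows. Hence $W_h\subset\widehat V_h$.

Given $w\in W_h$, define $w^c\in W_h^c$ by averaging at the Gauss–Lobatto nodes and setting boundary values to zero. The endpoint quadrature weights are of order $p^{-2}$, so $\|w-w^c\|_{0,K}^2\lesssim p^{-2}\sum_{F\cap K\ne\emptyset}\|[w]\|_{0,F}^2$, as in [7, Lemma 3.2]. Therefore
$$
\eta\|\nabla_h(w-w^c)\|_0^2\lesssim\|w\|_\eta^2.\tag{6}
$$

### 2.2. Interpolation and the remainder space

Let $\Phi(\zeta)=\zeta+\sqrt{\zeta^2-1}$, with $|\Phi|\ge1$. By shape regularity there is $\rho_0>1$ such that $|D_K|\approx h_K^d$ on $\mathcal E^d$ for all $K$, where $\mathcal E=\{|\Phi|\le\rho_0\}\subset\mathbb C$. Fix $1<\rho_1<\rho_2<\rho_0$ and the collar $\mathcal C=\{\rho_1\le|\Phi|\le\rho_2\}$.

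With $\mathsf T_n=(\Phi^n+\Phi^{-n})/2$ the Chebyshev polynomial, put
$$
\chi(x)=(1-x^2)^k\,\mathsf T_{q+1-2k}(x).
$$
This polynomial satisfies
$$
|\chi|+p^{-1}|\chi'|\lesssim1\ \text{ on }[-1,1],\qquad|\chi|\gtrsim|\Phi|^p\ \text{ on }\mathcal C.\tag{7}
$$
Let $I_x$ be Hermite interpolation of degree $q$ in the variable $x$ at the zeros of $\chi$. Let $I$ be the product of these operators over all variables.

**Lemma 1.**

(a) *If $u$ is admissible in $n$ variables, then $|u(\zeta)|\lesssim\|u\|_0\prod_l|\Phi(\zeta_l)|^p$ on $\mathcal C^n$. If $n=1$, also $|u|\lesssim p^{-1}\|u\|_1|\Phi|^p$ on $\mathcal C$.*

(b) *If $g$ is analytic on $\mathcal E$ and $|g|\le m|\Phi|^p$ on $\mathcal C$, then $g-Ig=\chi t$ with $\|t\|_{C^1[-1,1]}\lesssim m$. In particular, $\|g-Ig\|_0+p^{-1}\|g-Ig\|_1\lesssim m$.*

(c) *If $u$ is admissible and $I'$ is any product of $I_x,I_y,I_z$, then*
$$
\|I'u\|_0\lesssim\|u\|_0,\qquad\|I'u\|_1+p\|u-I'u\|_0\lesssim\|u\|_1 .
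$$

The proof is in Section 4. We apply $I$ to the physical components of a field and define the remainder space
$$
Z_h=\{r\in\widehat V_h:Ir=0\}.
$$
The kernel of $I$ among analytic functions is the ideal generated by $\chi(x),\chi(y),\chi(z)$. Consequently $Ir=0$ if and only if $I\hat r=0$. In reference components, $Z_h$ is therefore the same space on every element, and it has dimension $O(p^{d-1})$ there. All derivatives of order less than $k$ of a field in $Z_h$ vanish at the vertices.

**Lemma 2.** *We have $\widehat V_h=W_h\oplus Z_h$, and for $v\in\widehat V_h$,*
$$
\|\nabla Iv\|_{0,K}\lesssim\|\nabla v\|_{0,K},\qquad\|[Iv]\|_{0,F}\lesssim\|[v]\|_{0,F}.
$$
*The operator $I$ preserves vanishing facet traces. For $r\in Z_h$,*
$$
p^2\|r\|_{0,K}^2+p\|r\|_{0,\partial K}^2\lesssim\|\nabla r\|_{0,K}^2\approx|\hat r_K|_{1,\widehat K}^2 .
$$

*Proof.* The operator $I$ is a projection onto $W_h$. It reproduces constants, so Lemma 1(c) and the Poincaré inequality give the gradient bound. Since $\chi(\pm1)=0$ and the zeros of $\chi$ are symmetric, $I$ induces the same interpolation operator on a facet from both sides. Thus $[Iv]=I[v]$, and Lemma 1(c) applies on $F$.

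If $r\in Z_h$, then $r=(1-I)(r-c)$ on $K$ for every constant $c$, so $p\|r\|_0\lesssim|r|_1$. The same argument applies to $\hat r$, and the two seminorms are therefore equivalent. The trace bound follows from $\|r\|_{0,\partial K}^2\lesssim\|r\|_0\|r\|_1$. ∎

Two further results are proved in Section 4.

**Lemma 3 (Constrained truncation).** *Let $\Gamma(x)$ be a real polynomial matrix of bounded size and degree, with $n$ columns, whose rows include those of the $n\times n$ identity. Suppose that its minors of order $n-1$ have degree at most $\ell\lesssim1$, and let $s\in\{p-2,p-1\}$ satisfy $s\ge\ell+3$. Let $g$ be analytic on $\mathcal E$ and real on the real axis, with $|\Gamma g|\le m|\Phi|^p$ on $\mathcal C$. Then there is $g^\flat\in\mathcal P_s^n$ such that $g-g^\flat$ has double zeros at $\pm1$ and*
$$
\|\Gamma(g-g^\flat)\|_0+p^{-1}\|g-g^\flat\|_1\lesssim m .
$$
*The constant does not depend on the coefficients of $\Gamma$.*

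**Lemma 4.** *Let $p\ge p_0$. If $\hat f\in\mathcal Q_{p-1}$ has mean zero and vanishes on the ridges of $\widehat K$, then there is $\hat v\in V(\widehat K)\cap H_0^1(\widehat K)^d$ with $\operatorname{div}\hat v=\hat f$ and $\|\hat v\|_1\lesssim\|\hat f\|_0$.*

## 3. Preconditioning

### 3.1. Auxiliary space preconditioning of the velocity

Let $B_W$ be a symmetric positive definite preconditioner on $W_h$ with
$$
\langle B_W^{-1}w,w\rangle\approx\|w\|_\eta^2.\tag{8}
$$
The components decouple, so $B_W$ may consist of $d$ copies of a scalar DG preconditioner, such as those of [2, 19].

For an edge $E$, let $Z_E$ consist of the fields in $Z_h$ that vanish on all elements not containing $E$ and have zero traces on all facets not containing $E$. Define $A_E$ on $Z_E$ by
$$
\langle A_Er,r\rangle=\sum_Kh_K^{-d}|\hat r_K|_{1,\widehat K}^2+\sum_F\frac{\eta p^2}{h_F}\|[r]\|_{0,F}^2\approx\|r\|_\eta^2 .\tag{9}
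$$
Omitting the inclusions into $\widehat V_h$, the velocity preconditioner is
$$
B=\Pi\Big(B_W+\sum_EA_E^{-1}\Big)\Pi^T .
$$

The analysis uses the polynomials
$$
\lambda(y)=\tfrac14(2+3y-y^3),\qquad\theta(y)=\big(\tfrac{1+y}2\big)^{p-1}.
$$
Both equal $1$ at $y=1$ and $0$ at $y=-1$. Moreover $\lambda'(\pm1)=0$, $\lambda(y)+\lambda(-y)=1$, $\|\theta\|_0^2\lesssim p^{-1}$ and $\|\theta'\|_0^2\lesssim p$.

**Lemma 5 (Edge lifting).** *Let $d=3$, $p\ge19$ and $r\in Z_h$. For each edge $E$ there is $r_E\in\widehat V_h$, supported on the elements containing $E$, with $\|r_E\|_\eta\lesssim\|r\|_{\eta,E}$. In such an element, with $E=\{y=z=1\}$, it has the form*
$$
\hat r_E=(1-I_x)I_yI_z\big(\lambda(y)\lambda(z)\hat r\big)+\chi(x)\big(\varepsilon_1(x,y)\theta(z)+\varepsilon_2(x,z)\theta(y)\big).\tag{10}
$$
*The polynomials $\varepsilon_l$ have double zeros at $\pm1$ in their second variable, and*
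$$
\|\varepsilon_l\|_0+p^{-1}\|\varepsilon_l\|_1\lesssim p^{-1/2}\|r\|_{\eta,E}.\tag{11}
$$
*The field $r_E$ has zero traces on facets not containing $E$. In every element, $\nabla r_E=\nabla r$ on $E$ and $\nabla r_E=0$ on all other edges.*

*Proof.* Put $m=p^{-1/2}\|r\|_{\eta,E}$. Let $F\supset E$ be an interior facet, given by $z=1$ in both adjacent elements $K^\pm$, with common coordinates $(x,y)$.

For fixed $y\in\mathcal E$, the vector $\hat r^\pm-\operatorname{adj}(J^\pm)I_xr^\pm$ is a polynomial in $x$ with component degrees at most $(p,p-1,p-1)$. It is divisible by $\chi$, which has degree $p-1$. Hence, on $F$,
$$
\hat r^\pm=\operatorname{adj}(J^\pm)I_xr^\pm+\chi(x)g^\pm,\qquad g^\pm(\cdot,y)\in\mathcal P_1\times\mathcal P_0\times\mathcal P_0.\tag{12}
$$
We identify $g=(g^+,g^-)$ with its eight coefficients, which are analytic functions of $y$.

Set $t^\pm=J^\pm g^\pm/D^\pm$, so that $(1-I_x)r^\pm=\chi(x)t^\pm$. Define $M(y)$ as the matrix that maps $g$ to the coefficients in $x$ of
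$$
D^+\operatorname{adj}(J^-)(t^+-t^-)=\operatorname{adj}(J^-)J^+g^+-D^+g^- .\tag{13}
$$
On $F$ the matrices $J^\pm$ have the same first two columns. The first two columns of $\operatorname{adj}(J^-)J^+$ are therefore $D^-e_1$ and $D^-e_2$. It follows that seven columns of $M$ have degree at most $2$ in $y$, and one has degree at most $3$. The minors of order $7$ of
$$
\Gamma=\begin{pmatrix}\mathrm{Id}\\\sqrt{\eta p}\,M\end{pmatrix}
$$
thus have degree at most $15$. On a boundary facet we take $g=g^+$ and $M=\mathrm{Id}$.

Apply Lemma 1(a) to $r^\pm$ and $[r]$ on $F$, and then Lemma 1(b) in the variable $x$. With Lemma 2 this gives, for $y\in\mathcal C$,
$$
|\Gamma g(y)|\lesssim|\Phi(y)|^p\big(\|r^+\|_{0,F}+\|r^-\|_{0,F}+\sqrt{\eta p}\,\|[r]\|_{0,F}\big)\lesssim m|\Phi(y)|^p .
$$
Apply Lemma 3 to $\lambda g$, with $\ell=15$ and $s=p-1$, and call the result $g^\flat$. On each side of $F$ set
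$$
\varepsilon_1=g^\flat-I_y(\lambda g)=(g^\flat-\lambda g)+(1-I_y)(\lambda g).
$$
Lemmas 3 and 1(b) give the double zeros and (11). The other facet of the element at $E$ defines $\varepsilon_2$ in the same way.

The field (10) lies in $V(\widehat K)$ and vanishes for $x=\pm1$, for $y=-1$ and for $z=-1$. Its $H^1$ norm is $\lesssim\|r\|_{\eta,E}$. For the first term this follows from Lemmas 1(c) and 2, and for the second from (7), (11) and the bounds on $\theta$.

Next we estimate the jump on $F$. Since $I_yI_xr=0$ on $F$, the function $I_xr$ is divisible by $\chi(y)$ there. Hence (12) gives $I_y(\lambda\hat r)=\chi(x)I_y(\lambda g)$, and the trace of $\hat r_E$ on $F$ is $\chi(x)g^\flat$. If $g^\flat$ were replaced by $\lambda g$, the physical jump would be $\lambda(y)(1-I_x)[r]$. By (13) and Lemma 3,
$$
\|[r_E]\|_{0,F}\lesssim\|[r]\|_{0,F}+\|M(\lambda g-g^\flat)\|_0\lesssim(\eta p)^{-1/2}m .
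$$
Thus $\eta p^2\|[r_E]\|_{0,F}^2\lesssim\|r\|_{\eta,E}^2$.

Finally, (10) is divisible by $\chi(x)$, so it vanishes with its gradient on the edges not parallel to $E$. On the four edges in the $x$ direction, the terms containing $\varepsilon_l$ vanish with their gradients, and $I_yI_z$ preserves values and gradients. So $\hat r_E$ agrees to first order with $(1-I_x)\hat r$ on $E$, and with zero on the other three. The polynomial $I_x\hat r$ lies in the ideal generated by $\chi(y)$ and $\chi(z)$, so it vanishes with its gradient on $E$. ∎

**Theorem 1.** *Assume (8). If $d=2$ and $p\ge2$, or if $d=3$ and $p\ge19$, then $\langle B^{-1}v,v\rangle\approx a(v,v)$ on $V_h$, uniformly in $h$, $p$ and $\eta$. If $d=3$ and $3\le p\le18$, then $a(v,v)\lesssim\langle B^{-1}v,v\rangle\lesssim\eta\,a(v,v)$.*

*Proof.* The standard identity for auxiliary space methods [17, 23] gives
$$
\langle B^{-1}v,v\rangle\approx\min\Big\{\|w\|_\eta^2+\sum_E\|u_E\|_\eta^2:\ w\in W_h,\ u_E\in Z_E,\ \Pi\Big(w+\sum_Eu_E\Big)=v\Big\}.
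$$
The lower bound follows from (5) and finite overlap. For the upper bound, take $w=Iv$. By Lemma 2, it remains to decompose $r=v-Iv$ stably over the spaces $Z_E$.

Let $d=3$ and $p\ge19$, and put $r'=r-\sum_Er_E$. Consider the facet $F=\{z=1\}$ of an element. Only the four edges of $F$ contribute to the trace of $\sum_E\hat r_E$ on $F$. Their first terms in (10) add up to $(1-I_x)I_y\hat r+(1-I_y)I_x\hat r$. Since $I_xI_y\hat r=0$ on $F$, the trace $\phi$ of $\hat r'$ equals $(1-I_x)(1-I_y)\hat r$ minus four terms of the form $\chi\varepsilon$. It vanishes on $\partial F$. Lemmas 1 and 2 and (11) give
$$
\|\phi\|_0+p^{-1}\|\phi\|_1\lesssim p^{-1/2}\sum_{E\subset F}\|r\|_{\eta,E}.\tag{14}
$$

Define $r_F$ by $\hat r_F=\phi\,\theta(z)$ in each element adjacent to $F$, using that element's own $\phi$. Its traces on the other facets vanish, and its jump on $F$ is $[r']$. By (14) and Lemma 5, $\|r_F\|_\eta\lesssim\sum_{E\subset F}\|r\|_{\eta,E}$. The restrictions $r_K$ of $r'-\sum_Fr_F$ to the elements have zero traces, and they are bounded by the triangle inequality. Thus
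$$
r=\sum_Er_E+\sum_Fr_F+\sum_Kr_K,
$$
and the squared norms of the pieces sum to $\lesssim\|r\|_\eta^2$.

Assign each $r_F$ and $r_K$ to one edge of $F$ or $K$, and apply $1-I$ to every piece. By Lemma 2 the sum is unchanged, the bounds persist, and the pieces now lie in the spaces $Z_E$.

If $d=2$, omit the fields $r_E$. The trace $\phi$ of $\hat r$ on a facet satisfies $\phi=(1-I)\phi$, so (14) holds, and the rest of the argument is the same.

If $d=3$ and $p\le18$, use (10) with $\varepsilon_l=0$. All pieces are then bounded in $H^1(K)$ by $\|\nabla r\|_{0,K}$. Since $p$ is bounded, their penalty terms sum to $\lesssim\eta\|\nabla_hr\|_0^2$. ∎

### 3.2. Preconditioning of the Schur complement

For a ridge $R$, define
$$
|f|_R^2=h_R^2\,p^{-4}\sum_{K\supset R}\big\|f|_K\big\|_{0,R}^2,
$$
where $h_R$ is the local element size and point values are meant if $d=2$. By (3), $\sum_R|f|_R^2\lesssim\|f\|_0^2$ for piecewise admissible $f$. Divergences and identities on ridges are always understood element by element.

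For each vertex $i$, with local element size $h_i$, define the quadratic form
$$
N_i(f)=\min_{w\in W_h^c,\ r\in Z_h}\Big(\frac{p^4}{h_i^2}\|w\|_{0,\Omega_i}^2+\|r\|_{\eta,i}^2+\eta\sum_{R\ni i}|f-\operatorname{div}(w+r)|_R^2\Big).\tag{15}
$$
This is a least-squares problem on $\Omega_i$, and it involves $f$ only on the ridges at $i$. The pressure preconditioner $B_S:Y_h\to Q_h$ is defined by
$$
\langle B_Sf,f\rangle=\sum_Kh_K^{-d}\|\hat f_K\|_{0,\widehat K}^2+\sum_iN_i(f).
$$
The first sum is equivalent to $\|f\|_0^2$. For $p<p_0$ we omit the second sum.

**Theorem 2.** *If $p\ge p_0$, then $\langle S^{-1}f,f\rangle\approx\langle B_Sf,f\rangle$ on $Y_h$, uniformly in $h$, $p$ and $\eta$. If $d\le p<p_0$, then $\|f\|_0^2\lesssim\langle S^{-1}f,f\rangle\lesssim\eta\|f\|_0^2$.*

The second statement is the usual inf–sup estimate at bounded degree. It follows by applying the canonical Raviart–Thomas interpolant, which reproduces constants, to a bounded $H_0^1$ solution of $\operatorname{div}u=f$. For the rest of this subsection, let $p\ge p_0$.

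The difficulty is to glue the minimizers of (15) into one field. In three dimensions, we first write the divergence on an edge as an algebraic expression.

Fix an edge $E$ with coordinate $x$ and constant tangent vector $t=\partial_xT_K$. Each facet $F\supset E$ has a second coordinate, equal to $1$ on $E$. Let $\partial_F$ be the derivative in that coordinate. The vector $c_F(x)=\partial_FT_K|_E$ is affine in $x$ and is the same from both sides of $F$. If $F,F'$ are the facets of $K$ at $E$, then on $E$
$$
D_K\operatorname{div}v=\det(\partial_xv,c_F,c_{F'})+\det(t,\partial_Fv,c_{F'})+\det(t,c_F,\partial_{F'}v).\tag{16}
$$

Choose a unit vector $n\perp t$, and for $b\in\mathbb R^3$ put
$$
G(b)=|t|^{-2}\big(bt^T-(b\cdot t)nn^T\big).
$$
Then $G(b)t=b$ and $\operatorname{tr}G(b)=0$. Given $v\in\widehat V_h$, let $b=\partial_xv|_E$, taken from one fixed element, or $b=0$ if $E\subset\partial\Omega$. For each interior facet $F\supset E$, take $\partial_Fv$ from one fixed side and set
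$$
\gamma_F=\partial_Fv|_E-G(b)c_F .
$$
Collect these vectors in $\gamma_E(v)$, and put $\gamma_F=0$ on boundary facets. Define the matrix $L_E(x)$ by
$$
(L_E\gamma)_K=\det(t,\gamma_F,c_{F'})+\det(t,c_F,\gamma_{F'}).
$$
It has at most $\nu$ rows and degree at most one.

For any matrix $G$,
$$
\det(Gt,c,c')+\det(t,Gc,c')+\det(t,c,Gc')=\operatorname{tr}G\,\det(t,c,c').
$$
Hence $(L_E\gamma_E(v))_K$ is the right side of (16), with the derivatives from $K$ replaced by the chosen ones. The differences are sums of tangential derivatives of jumps on facets containing $E$. By (3),
$$
\big\|D_K\operatorname{div}v-(L_E\gamma_E(v))_K\big\|_{0,E}\lesssim p^3\sum_{F\supset E}\|[v]\|_{0,F}.\tag{17}
$$

**Lemma 6.** *For each vertex $i$, let $w_i\in W_h$ have no jumps on the facets containing $i$.*

(a) *Let $d=3$. For each edge, let $\xi_E$ be a vector polynomial of degree at most $q$ such that $\xi_E-\gamma_E(w_i)$ has a double zero at $i$, for both endpoints $i$ of $E$. Then there is $w\in W_h^c$ with $\gamma_E(w)=\xi_E$ for all $E$, and*
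$$
p^4\|w\|_{0,K}^2\lesssim\sum_{i\in K}\|\nabla_hw_i\|_{0,\Omega_i}^2+p^{-4}\sum_{E\subset K}\|\xi_E\|_0^2 .
$$

(b) *Let $d=2$. Then there is $w\in W_h^c$ with $\nabla w=\nabla w_i$ at each vertex $i$, in each element. It satisfies the same bound without the last sum.*

*Proof.* In each element at $i$, place $i$ at $\mathbf 1=(1,\dots,1)$ and set
$$
u_i=\sum_{0\ne\alpha\in\{0,\dots,d-1\}^d}\partial^\alpha w_i(\mathbf 1)\;\mu_{\alpha_1}\otimes\dots\otimes\mu_{\alpha_d}.
$$
The trace of $u_i$ on a facet containing $i$ depends only on the trace of $w_i$ there, and its other traces vanish. Thus $u_i$, extended by zero, lies in $W_h^c$. Its gradient vanishes on ridges not containing $i$, and its derivatives of orders $1,\dots,d-1$ at $i$ are those of $w_i$.

By (3), $|\partial^\alpha w_i(\mathbf 1)|\lesssim p^{d+2|\alpha|-2}\|\nabla w_i\|_{0,K}$. Hence (4) gives $p^2\|u_i\|_{0,K}\lesssim\|\nabla w_i\|_{0,K}$. For $d=2$, take $w=\sum_iu_i$.

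For $d=3$, let $E$ have endpoints $i,j$, and put $\tilde\xi=\xi_E-\gamma_E(u_i+u_j)$. This polynomial has degree at most $q$ and double zeros at both endpoints. In an element with $F=\{z=1\}$, $F'=\{y=1\}$ and $E=F\cap F'$, set
$$
u_E=\tilde\xi_F(x)\mu_1(y)\mu_0(z)+\tilde\xi_{F'}(x)\mu_0(y)\mu_1(z),
$$
where $\tilde\xi_F=0$ for boundary facets. Then $u_E\in W_h^c$. It vanishes on $E$, satisfies $\gamma_E(u_E)=\tilde\xi$, and has zero gradient on all other edges.

By (4), $\|u_E\|_0\lesssim p^{-4}\|\tilde\xi\|_0$. By (3), $\|\gamma_E(u_i)\|_0\lesssim p^2\|\nabla_hw_i\|_{0,\Omega_i}$. So $w=\sum_iu_i+\sum_Eu_E$ has the required properties. ∎

Given $w\in W_h^c$, apply the lemma with all $w_i=w$ and $\xi_E=\gamma_E(w)$. Using (17) if $d=3$, we obtain $\tilde w\in W_h^c$ such that
$$
\operatorname{div}\tilde w=\operatorname{div}w\ \text{ on all ridges},\qquad\sum_K\frac{p^4}{h_K^2}\|\tilde w\|_{0,K}^2\lesssim\|\nabla w\|_0^2.\tag{18}
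$$

*Proof of Theorem 2.* Write $N=\sum_iN_i(f)$.

**Lower bound for $S^{-1}$.** Let $v\in V_h$ satisfy $\operatorname{div}v=f$. Then $\|f\|_0\lesssim\|v\|_\eta$. By Lemma 2 and (6), $v=w+w'+r$ with $w\in W_h^c$, $r\in Z_h$ and
$$
\|\nabla w\|_0^2+\eta\|\nabla_hw'\|_0^2+\|r\|_\eta^2\lesssim\|v\|_\eta^2 .
$$
Use the pair $(\tilde w,r)$ in every problem (15). The residual on the ridges is $\operatorname{div}w'$, so $N\lesssim\|v\|_\eta^2$. By (2), $\langle B_Sf,f\rangle\lesssim\langle S^{-1}f,f\rangle$.

For the converse, we construct in three steps a field in $V_h$ with divergence $f$ and squared norm $\lesssim\|f\|_0^2+N$.

**Step 1: gluing.** We find $v\in\widehat V_h$ with
$$
\|v\|_\eta^2+\eta\sum_R|f-\operatorname{div}v|_R^2\lesssim N.\tag{19}
$$
Let $v_i=w_i+r_i$ be a minimizer in (15). By (3), $\|\nabla w_i\|_{0,\Omega_i}^2\lesssim N_i(f)$. If $d=2$, then $\nabla r_i$ vanishes at the vertices, and the field of Lemma 6(b) satisfies (19).

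Let $d=3$, and let $E$ run from $i$ at $x=-1$ to $j$ at $x=1$. Put
$$
\delta=v_j-v_i,\qquad\Gamma=\begin{pmatrix}\mathrm{Id}\\\sqrt\eta\,L_E\end{pmatrix}.
$$
By (3) and (17),
$$
p^{-4}\|\Gamma\gamma_E(\delta)\|_0^2\lesssim\|\delta\|_{\eta,E}^2+\eta|\operatorname{div}\delta|_E^2\lesssim N_i(f)+N_j(f).
$$
The entries of $\Gamma\gamma_E(\delta)$ are admissible, so Lemma 1(a) bounds them on $\mathcal C$. All minors of $\Gamma$ have degree at most $\nu$, and $q=p-2\ge\nu+3$. Lemma 3, applied to $\lambda(x)\gamma_E(\delta)$, therefore gives a polynomial $\xi^\flat$ of degree at most $q$ with
$$
p^{-4}\big(\|\xi^\flat\|_0^2+\eta\|L_E\xi^\flat\|_0^2\big)\lesssim N_i(f)+N_j(f).\tag{20}
$$
It has a double zero at $i$, and $\xi^\flat-\gamma_E(\delta)$ has a double zero at $j$.

Since $k=3$, the function $\gamma_E(r_j-r_i)$ has double zeros at both endpoints. Hence $\xi_E=\gamma_E(w_i)+\xi^\flat$ satisfies the hypothesis of Lemma 6(a). Let $w$ be the field given by that lemma, and set
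$$
v=w+\sum_E(r_{i(E)})_E,
$$
where $i(E)$ is the first endpoint of $E$ and $(\cdot)_E$ is the lifting of Lemma 5. These two lemmas, (3) and (20) give $\|v\|_\eta^2\lesssim N$. On $E$, by (17) and Lemma 5,
$$
D_K\operatorname{div}v=(L_E\xi_E)_K+D_K\operatorname{div}r_i=D_K\operatorname{div}v_i+(L_E\xi^\flat)_K .
$$
Together with (20), this proves (19).

**Step 2: exact values on the ridges.** By (5), we may replace $v$ by $\Pi v$ in (19). In each element, treat the ridges one after another. Let $\hat g\in\mathcal Q_{p-1}$ be the current residual $\hat f-\operatorname{div}\hat v$. For the ridge $R=\{y=z=1\}$, add to $\hat v$ the field
$$
\hat g(x,1,1)\,\mu_1(y)\mu_0(z)\,e_y,
$$
where $e_y$ is the unit vector in the $y$ direction and $x$ is absent if $d=2$.

This field has zero normal trace, and its divergence equals $\hat g$ on $R$. The divergence vanishes on ridges disjoint from $R$. On an edge that meets $R$, it is proportional to the value of $\hat g$ at the common vertex. It therefore vanishes there if that edge has already been treated, and in any case it has norm $\lesssim\|\hat g\|_{0,R}$ by (3) and (4).

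The correction has $L^2$ norm $\lesssim p^{-4}\|\hat g\|_{0,R}$. By (3), its squared norm (1) is $\lesssim\eta p^{-4}\|\hat g\|_{0,R}^2$. We obtain $v\in V_h$ with $\|v\|_\eta^2\lesssim N$ such that $f'=f-\operatorname{div}v\in Y_h$ vanishes on all ridges.

**Step 3: element means and bubbles.** This step follows the pattern of [11, 22]. Choose $u\in H_0^1(\Omega)^d$ with $\operatorname{div}u=f'$ and $\|u\|_1\lesssim\|f'\|_0$. Let $u_1$ be its continuous piecewise multilinear Clément interpolant with zero boundary values. Put $u_2=u_1-\tilde u_1$, with $\tilde u_1$ from (18). Then $\operatorname{div}u_2=0$ on all ridges, and
$$
\sum_K\big(h_K^{-2}\|u-u_2\|_{0,K}^2+\|\nabla(u-u_2)\|_{0,K}^2\big)\lesssim\|f'\|_0^2 .
$$

For an interior facet $F=\{z=1\}$, consider in both adjacent elements the field
$$
(1-x^2)^2(1-y^2)^2(1+z)\,(\partial_xT_K\times\partial_yT_K)|_{z=1}.
$$
If $d=2$ and $F=\{y=1\}$, use $(1-x^2)^2(1+y)$ times a normal vector of $F$. These fields lie in $W_h^c$ because $q\ge d+2$. They have zero gradient on all ridges and flux of order one through $F$.

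Adding multiples of them to $u_2$ gives $u_3\in W_h^c$ with the same facet fluxes as $u$. The trace inequality gives $\|\nabla u_3\|_0\lesssim\|f'\|_0$. Now $f'-\operatorname{div}u_3$ has mean zero on each element and vanishes on the ridges. By Lemma 4, it is the divergence of a sum $u_4$ of element bubbles with $\|\nabla u_4\|_0\lesssim\|f'\|_0$.

Neither $u_3$ nor $u_4$ has jumps. Hence $v+u_3+u_4\in V_h$ has divergence $f$ and squared norm $\lesssim\|f\|_0^2+N$. ∎

**Remark 2 (The vertex terms are needed).** Taking $w=r=0$ in (15) shows that $\|f\|_0^2\lesssim\langle S^{-1}f,f\rangle\lesssim\eta\|f\|_0^2$ also for $p\ge p_0$. Both extremes occur on a square grid of a rectangle when $p\ge5$. The lower one occurs for data vanishing at the vertices, by Step 3. At a corner $\mathbf 1$ of $\Omega$, both terms of $\operatorname{div}v$ are tangential derivatives of boundary traces, so $\eta p^{-4}|\operatorname{div}v(\mathbf 1)|^2\lesssim\|v\|_\eta^2$. The function $f=\mu_1'(x)\mu_0(y)$ on the corner element has mean zero, $f(\mathbf 1)=1$ and $\|f\|_0^2\lesssim p^{-4}$. With the mass matrix alone, the preconditioned Schur complement therefore has condition number of order $\eta$.

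### 3.3. Matrix-free implementation

**Proposition 1.** *Apart from $B_W$, the preconditioners $B$ and $B_S$ can be set up and applied, up to spectral equivalence, with $O(p^{d+1})$ operations and $O(p^d)$ storage per element. They use one set of reference tables with $O(p^{2d-2})$ entries. These depend only on $p$ and $d$, and take $O(p^{3d-3})$ operations to compute.*

*Proof.* Extend a basis of $\mathcal P_q$ by $\chi$ and, if $d=3$, by $x\chi$. The tensor products in $V(\widehat K)$ with at least one added factor form a basis of the local space of $Z_h$. The operator $\Pi$, the inclusions of $W_h$ and $Z_h$, their transposes, and the recovery of $\hat f_K$ from its moments are then sum factorizations.

The volume term in (9) is a multiple of one reference matrix of order $O(p^{d-1})$. We tabulate the elimination of the fields with zero trace from this matrix. Applying the resulting dense matrices costs $O(p^{2d-2})\le O(p^{d+1})$ per element.

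A facet trace of a field in $Z_h$ lies in the kernel of the facet interpolant. Only $O(p^{d-2})$ unknowns per element therefore remain after the elimination. Gauss quadrature with $p+O(1)$ points in each direction integrates the squared numerator of a jump exactly, and so gives an equivalent penalty term. Forming this term costs $O(p^{3d-5})\le O(p^{d+1})$. The condensed matrices $A_E$, of order $O(p^{d-2})$, are factored directly.

In (15), replace the first term by its diagonal Gauss–Lobatto approximation $\mathsf M_W$. Replace the second term as in (9), obtaining a matrix $\mathsf A_i$. Let $\mathsf f$ be the vector of the $O(p^{d-2})$ coefficients of $\hat f$ on the ridges at $i$. Let $\mathsf M_R$ represent $\sum_{R\ni i}|f|_R^2$, and let $\mathsf R_W,\mathsf R_Z$ map $w,r$ to the corresponding coefficients of their divergences. The minimum is
$$
\mathsf f^T\big(\mathsf R_W\mathsf M_W^{-1}\mathsf R_W^T+\mathsf R_Z\mathsf A_i^{-1}\mathsf R_Z^T+\eta^{-1}\mathsf M_R^{-1}\big)^{-1}\mathsf f .
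$$
The gradient of $w$ on a ridge depends only on nodal values on the adjacent facets. So $\mathsf R_W$ has $O(p^{d-1})$ nonzero columns, and the first product costs $O(p^{3d-5})$. The element blocks of $\mathsf R_Z$ do not depend on the geometry, so their static condensation can also be tabulated. All remaining matrices have order $O(p^{d-2})$. ∎

### 3.4. Application to the Stokes system

**Theorem 3.** *Assume (8), and let $\mathcal B=\operatorname{diag}(B,B_S)$. If $p\ge p_0$, the spectrum of $\mathcal B\mathcal A$ lies in $[-c_2,-c_1]\cup[c_1,c_2]$, with $0<c_1\le c_2$ independent of $h$, $p$ and $\eta$. MINRES then reduces the preconditioned residual norm by a factor $\epsilon$ in $O(\log(1/\epsilon))$ iterations. For $d\le p<p_0$, the same holds with constants that also depend on $\eta$.*

*Proof.* The eigenvalues of $\operatorname{diag}(A^{-1},S^{-1})\mathcal A$ belong to $\{1,(1\pm\sqrt5)/2\}$, by [16]. By Theorems 1 and 2, $\mathcal B$ is spectrally equivalent to $\operatorname{diag}(A^{-1},S^{-1})$. This changes the extreme moduli of the eigenvalues by at most the equivalence constants. ∎

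Since the estimates are uniform in $\eta$, they also describe the conforming divergence-free method obtained in the limit.

**Corollary 1.** *Let $p\ge p_0$ and $f\in Y_h$. Let $n_i(f)\in[0,\infty]$ be the infimum of $\|\nabla_hv_i\|_{0,\Omega_i}^2$ over all $v_i\in\widehat V_h$ that have no jumps on the facets containing $i$ and satisfy $\operatorname{div}v_i=f$ on the ridges containing $i$. Then, uniformly in $h$ and $p$,*
$$
\inf\big\{\|\nabla v\|_0^2:\ v\in V_h\cap H_0^1(\Omega)^d,\ \operatorname{div}v=f\big\}\approx\|f\|_0^2+\sum_in_i(f).
$$
*In particular, $f$ is the divergence of a field in $V_h\cap H_0^1(\Omega)^d$ if and only if every local problem is solvable.*

*Proof.* A global solution is a competitor in every local problem, which gives one inequality. Conversely, split local minimizers as $v_i=w_i+r_i$ by Lemma 2. Neither part has jumps on the facets at $i$. Steps 1–3 use only this property of $w_i$ and the bound on its gradient, so they apply with $n_i$ in place of $N_i$. For every $\eta$ they give $v^\eta\in V_h$ with $\operatorname{div}v^\eta=f$ and $\|v^\eta\|_\eta^2\lesssim\|f\|_0^2+\sum_in_i(f)$. As $\eta\to\infty$, a subsequence converges in the finite-dimensional space $V_h$, and its limit has no jumps. ∎

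## 4. Polynomial estimates

**Construction of the polynomials (4).** For $q\le4$, use Hermite interpolation. For $q\ge5$ it suffices to treat $k=3$. Let $n=\lfloor(q-2)/3\rfloor$, and define
$$
\phi_j(x)=(1+x)^3\Big(\frac{1-\mathsf T_n(x)}{n^2(1-x)}\Big)^3\big(n^2(x-1)\big)^j\in\mathcal P_q,\qquad j=0,1,2 .
$$
The fraction equals $1$ at $x=1$ and is at most $\min\{1,2/(n^2(1-x))\}$. Hence $\|\phi_j\|_\infty\lesssim1$ and $\|\phi_j\|_0\lesssim n^{-1}$. The matrix $(n^{-2l}\phi_j^{(l)}(1))_{j,l\le2}$ is triangular with diagonal entries $8\,j!$, and it is bounded by Markov's inequality. Inverting it gives (4).

**Proof of Lemma 1.** (a) It suffices to consider a polynomial $u$ of degree at most $p+c_0$. Expand $u=\sum_ju_j\mathsf U_j$ in Chebyshev polynomials of the second kind. Then $\sum_ju_j^2\lesssim\|u\|_0^2$, and $|\mathsf U_j|\lesssim|\Phi|^j$ on $\mathcal C$. The Cauchy–Schwarz inequality gives the first bound, and a tensor-product expansion gives it in several variables.

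For the second bound, expand $u'$ in the same way and integrate, using $\int\mathsf U_j=\mathsf T_{j+1}/(j+1)$. The constant term is $\lesssim\|u\|_1$, and on $\mathcal C$ we have $\sum_{j\le p+c_0}(j+1)^{-2}|\Phi|^{2j}\lesssim p^{-2}|\Phi|^{2p}$.

(b) This follows from (7) and Hermite's remainder formula
$$
t(x)=\frac1{2\pi\mathrm i}\oint_{|\Phi|=\rho_1}\frac{g(\zeta)}{\chi(\zeta)(\zeta-x)}\,d\zeta .
$$

(c) In one variable this follows from (a) and (b). The same argument applies to $u=P(x)/(\zeta-x)$, uniformly in $\zeta\in\partial\mathcal E$, where $P\in\mathcal P_{p+c_0}$.

In several variables, write $u=P/D$ with $P$ a polynomial and $D$ a product of determinants. The $L^2$ and $H^1$ norms of $u$ are equivalent to those of $P$. Cauchy's formula expresses $1/D$ as an integral of the products $\prod_l(\zeta_l-x_l)^{-1}$ against a bounded measure on $(\partial\mathcal E)^n$. For each such product, the map $P\mapsto I'\big(P\prod_l(\zeta_l-x_l)^{-1}\big)$ is a tensor product of one-dimensional operators bounded in both $L^2$ and $H^1$. This proves the stability bounds. The approximation bound follows in the same way from a telescoping sum such as
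$$
1-I_xI_yI_z=(1-I_x)+I_x(1-I_y)+I_xI_y(1-I_z).\qquad∎
$$

**Proof of Lemma 3.** We combine Hermite's formula with the maximal-volume choice of a submatrix (cf. [9]). Let
$$
\psi=(1-x^2)^2\,\mathsf T_{s-\ell-3}.
$$
This polynomial has degree $s-\ell+1$ and satisfies the bounds (7).

Among the $n\times n$ submatrices of $\Gamma$, choose $\Gamma_*$ so that $\Delta=\det\Gamma_*$ has the largest maximum norm on $\mathcal E$. Call this norm $\Delta_0$; it is at least $1$. By Cramer's rule, every entry of $\Gamma\operatorname{adj}(\Gamma_*)$ is zero or, up to sign, a minor of order $n$. Therefore
$$
|\Gamma\operatorname{adj}(\Gamma_*)|\lesssim\Delta_0\quad\text{on }\mathcal E.\tag{21}
$$
Since $\Gamma$ contains the identity, $\operatorname{adj}(\Gamma_*)$ obeys the same bound. By Cauchy's estimate, so does its derivative on $[-1,1]$.

The polynomial $\Delta$ has a bounded number of zeros. Hence some ellipse $\Sigma=\{|\Phi|=\rho\}\subset\mathcal C$ stays at distance $\gtrsim1$ from all of them. On $\Sigma$, each linear factor of $\Delta$ is comparable to its maximum over $\mathcal E$, and so $|\Delta|\gtrsim\Delta_0$ there. Inside $\Sigma$, define
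$$
t(x)=\frac1{2\pi\mathrm i}\oint_\Sigma\frac{(\Gamma_*g)(\zeta)}{\Delta(\zeta)\psi(\zeta)(\zeta-x)}\,d\zeta,\qquad g^\flat=g-\psi\operatorname{adj}(\Gamma_*)\,t .
$$
Both are real on the real axis, and $\|t\|_{C^1[-1,1]}\lesssim m/\Delta_0$. With (21) and the bounds on $\psi$, this gives the stated estimate and the double zeros.

It remains to show that $g^\flat\in\mathcal P_s^n$. By the residue theorem, $U=\Gamma_*g/(\Delta\psi)-t$ is the sum of the principal parts of $\Gamma_*g/(\Delta\psi)$ inside $\Sigma$. So $U$ is rational, has all its poles inside $\Sigma$, and is $O(1/x)$ at infinity. Since $\operatorname{adj}(\Gamma_*)\Gamma_*=\Delta\,\mathrm{Id}$, we have
$$
g^\flat=\psi\operatorname{adj}(\Gamma_*)\,U .
$$
This rational function has no poles on or outside $\Sigma$, and by its definition it has none inside. It is therefore a polynomial, of degree at most $\deg\psi+\ell-1=s$. ∎

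**Proof of Lemma 4.** For the facet $x=1$, the field $\mu_1(x)\hat f|_{x=1}\,e_1$ belongs to $V(\widehat K)\cap H_0^1$, because $\hat f$ vanishes on the ridges. Its divergence equals $\hat f$ on this facet and zero on the others. By (3) and (4), its $H^1$ norm is $\lesssim\|\hat f\|_0$. We may therefore assume that $\hat f=0$ on $\partial\widehat K$.

Let $X=\mathcal P_p\cap H_0^2(-1,1)$. Choose an $L^2$-orthonormal basis $(u_j)_{j\ge1}$ of $X$ with $(u_i'',u_j'')=\omega_j^4\delta_{ij}$ and $1\lesssim\omega_1\le\omega_2\le\cdots$. We claim that
$$
\|u'\|_0^2\approx\sum_j\omega_j^2c_j^2\qquad\text{for }u=\sum_jc_ju_j.\tag{22}
$$
This is an interpolation property of polynomial spaces of the kind studied in [4]. We prove it with weighted averages like those of [15].

Let
$$
\mathcal K(\tau,u)^2=\inf_{w\in H_0^2}\big(\|u-w\|_0^2+\tau^4\|w''\|_0^2\big).
$$
Since $[L^2,H_0^2]_{1/2}=H_0^1$ (see [14]), we have $\|u'\|_0^2\approx\int_0^\infty\tau^{-3}\mathcal K(\tau,u)^2\,d\tau$. If the infimum is restricted to $w\in X$, the integral equals $\frac\pi4\sum_j\omega_j^2c_j^2$. It thus suffices to show that, for $u\in X$, this restriction increases $\mathcal K$ by at most a constant factor. For $\tau\ge1/4$, take $w=0$.

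For smaller $\tau$, put $\beta(x)=1-x^2$ and fix $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with integral one. For $0\le\tau\le1/2$, define
$$
H_\tau u(x)=\int\vartheta(\sigma)\frac{\beta(x)^2}{\beta(\xi)^2}\,u(\xi)\,d\sigma,\qquad\xi=x+\tau(\sigma-x).
$$
This operator maps $X$ into itself. By concavity, $\beta(\xi)\ge(\beta(x)+\tau)/2$.

For $w\in H_0^2$, the second derivatives of $\beta(x)^2w(\xi)/\beta(\xi)^2$ in $x$ and in $\tau$ are therefore $\lesssim(|w''|+|w'|/\beta+|w|/\beta^2)(\xi)$. Hardy's inequality gives
$$
\|\partial_x^2H_\tau w\|_0+\|\partial_\tau^2H_\tau w\|_0\lesssim\|w''\|_0 .
$$
As an integral operator in $\xi$, $H_\tau$ has a kernel supported in $|x-\xi|\le2\tau$ whose $l$th derivative in $x$ is $O(\tau^{-1-l})$ for $l\le2$. Hence $\|H_\tau u\|_0+\tau^2\|(H_\tau u)''\|_0\lesssim\|u\|_0$ on $L^2$.

Set $\widetilde H=2H_\tau-H_{2\tau}$. Then $w-\widetilde Hw$ is a second difference in $\tau$, of norm $\lesssim\tau^2\|w''\|_0$. Writing $u=(u-w)+w$, we obtain
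$$
\|u-\widetilde Hu\|_0+\tau^2\|(\widetilde Hu)''\|_0\lesssim\|u-w\|_0+\tau^2\|w''\|_0
$$
for all $w\in H_0^2$. Since $\widetilde Hu\in X$, this proves (22).

Now put $\varphi_0=\beta$, $\omega_0=1$ and $\varphi_j=u_j'/\omega_j$ for $j\ge1$. These functions form a basis of $\mathcal P_{p-1}\cap H_0^1$, and only $\varphi_0$ has nonzero mean. By (22),
$$
\Big\|\sum_jc_j\varphi_j\Big\|_0^2\approx\sum_jc_j^2,\qquad\Big\|\sum_jc_j\varphi_j'\Big\|_0^2\lesssim\sum_j\omega_j^2c_j^2 .\tag{23}
$$

Expand $\hat f=\sum_\alpha c_\alpha\,\varphi_{\alpha_1}\otimes\dots\otimes\varphi_{\alpha_d}$. Since $\hat f$ has mean zero, $c_0=0$. For each $\alpha\ne0$, choose $l$ with $\alpha_l$ maximal. Replace the $l$th factor of that term by its primitive $u_{\alpha_l}/\omega_{\alpha_l}$, and assign the result to the $l$th component of $\hat v$. Then $\hat v\in V(\widehat K)\cap H_0^1$ and $\operatorname{div}\hat v=\hat f$.

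Taking tensor products of (23) and using the orthonormality of the $u_j$, we get
$$
\|\partial_j\hat v_l\|_0^2\lesssim\sum_{\alpha\text{ assigned to }l}c_\alpha^2\,\frac{\omega_{\alpha_j}^2}{\omega_{\alpha_l}^2}\lesssim\sum_\alpha c_\alpha^2\approx\|\hat f\|_0^2.\qquad∎
$$

## 5. Conclusions

On conforming shape-regular multilinear meshes, preconditioning the $H(\mathrm{div})$ interior penalty Stokes system reduces to preconditioning the scalar DG Laplacian, at an additional cost comparable to that of applying the operator. For $p\ge p_0$ the reduction is uniform in the mesh size, the degree and the penalty. In two dimensions the velocity block is uniform for every $p\ge2$.

The three-dimensional thresholds come from crude degree counts in the two applications of Lemma 3. They are above the degrees in common use, and we do not claim that they are sharp. Below them, we have not proved independence of $\eta$. Curved and anisotropic elements are not covered, and the constants have not been studied numerically.
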